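# Short proofs for an inexact bundle method and for subgradients of stochastic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives short proofs of the two main results of Hertlein, Rauls, Ulbrich and Ulbrich on the optimal control of obstacle problems. The first is the convergence theorem for their inexact bundle method in Hilbert space. For a bounded level set, it gives stationarity of the last serious iterate, or of weak limit points, up to an explicit error whenever that error is finite. We reduce its four cases to one closedness lemma. The second result says that averaging adjoint states on the inactive sets gives a Clarke subgradient of the expected cost, if the control acts monotonically and the positive cone spans a dense subspace. We derive it from directional derivatives at a single point. Here we assume an integrable local Lipschitz bound. The original proof also uses such a bound, and an example shows that it cannot be dropped.

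**Mathematics Subject Classification.** 49J40, 49J52, 65K05, 90C56.

**Keywords.** Bundle method, Clarke subgradient, obstacle problem, optimal control under uncertainty.

## 1. Introduction

Let the state $y$ and the control $u$ be coupled by the obstacle problem

$$y\in K_\psi,\qquad \langle Ly-F(u),v-y\rangle\ge 0\quad\text{for all }v\in K_\psi, \tag{VI}$$

where $K_\psi=\{v\in H_0^1(\Omega):v\ge\psi\}$ and the data may be random. The reduced cost of an associated control problem is in general neither convex nor differentiable. Hertlein, Rauls, M. Ulbrich and S. Ulbrich [7] treat such problems by means of two results: a convergence theorem for an inexact bundle method [7, Thm. 2.6], and a formula for exact subgradients of the expected cost [7, Thm. 7.11]. We prove both, using no result from [7].

The convergence theorem is stated in [7] without proof, with a reference to the theory of [8], which builds on Noll [15]. The method is developed further in Hertlein's thesis [6]. Noll's analysis of downshifted tangents is organized around an upper envelope of all possible cutting planes, see [5, 14]. We need no envelope. The current model lies above the exactness plane, and this alone forces the linearization error of the aggregate plane to vanish with the step. A single closedness lemma then serves the inner and the outer loop, for bounded and unbounded proximity parameters.

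Several ingredients of that proof are known. Aggregation, locality measures and the monotonicity argument for null steps are classical [4, 11]. The comparison of the two test quotients and the return to the last doubling of the proximity parameter come from [14, 15]. We have not compared our argument step by step with [6], and we claim the short reduction rather than its individual estimates.

The subgradient formula is proved in [7] by approaching $u$ from below through points at which almost all solution operators are Gâteaux differentiable. This takes Gaussian measures and an infinite-dimensional Rademacher theorem. It also takes the deterministic theory of Rauls and S. Ulbrich [16], which rests on Mignot's differentiability theorem [13] and on Mosco convergence.

We keep the idea of [16] of looking at $u$ from below, but need none of these tools for the formula. At $u$ itself, the directional derivative is linear on the negative cone. This property survives integration, and it identifies a Clarke subgradient when the cone spans a dense subspace. The last step is in the spirit of the Michel–Penot derivative [12]. A different construction of subgradients from directional derivatives, for two variables, is given in [9].

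Two points in the statements of [7] need care. The error in the convergence theorem can be infinite, and then no stationarity is asserted (Remark 2.7). The proof of the subgradient formula uses a Lipschitz constant common to almost all scenarios, which the listed hypotheses do not imply. We assume only an integrable bound. Without it the formula is false (Example 4.5).

Section 2 treats the bundle method. Section 3 computes one-sided derivatives for (VI), and Section 4 applies them to the stochastic problem.

## 2. The inexact bundle method

Let $U,Z$ be Hilbert spaces, $\iota\in\mathcal L(U,Z)$ compact and injective, and $\mathcal F\subset U$ nonempty, closed and convex. The problem is to minimize $J=f+w$ over $\mathcal F$. Here $f=p\circ\iota$, where $p$ is Lipschitz on bounded subsets of an open convex set containing $\iota\mathcal F$. On an open convex set containing $\mathcal F$, the function $w$ is continuously differentiable, Lipschitz on bounded sets, and $\mu$-strongly convex with $\mu>0$. We write $N_{\mathcal F}$ for the normal cone and $E:Z\to Z^*$ for the Riesz map.

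Approximate subgradients at a point $v$ are taken from $G(\iota v)$.

**Assumption 2.1.** The multifunction $G$ maps a closed subset of $Z$, containing all points at which it is evaluated, to nonempty convex subsets of $Z^*$. It is bounded on bounded sets. If $\zeta_n\to\zeta$, $g_n\rightharpoonup g$ and $g_n\in G(\zeta_n)$, then $g\in G(\zeta)$.

**Definition 2.2.** For $\epsilon\in[0,\infty)$, a point $\bar u\in\mathcal F$ is *$\epsilon$-stationary* if
$$0\in w'(\bar u)+N_{\mathcal F}(\bar u)+\iota^*\big(G(\iota\bar u)+\bar B_{Z^*}(0,\epsilon)\big).$$
For $\epsilon=0$ it is called *stationary*.

### 2.1. The algorithm

Fix $0<\gamma<\tilde\gamma<1$, $0<\theta<1$, constants $c,\Delta,\bar q,T>0$ and $R,\hat R,M\ge0$, and a sequence $a_k\to0$. Function values are replaced by numbers $f_x$ with $|f_x-f(x)|\le\Delta$, and $J_x:=f_x+w(x)$.

A *bundle element* is a triple $(\tilde y,v,g)$ with $g\in G(\iota v)$. Either $\tilde y=v$ is a serious iterate, or $\tilde y$ is a trial iterate and $v\in\mathcal F$ lies within distance $\hat R$ of an inner iterate. Elements from earlier outer iterations are allowed. At the serious iterate $u$, such an element defines the *downshifted tangent*
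$$m(x)=f_{\tilde y}+\langle g,\iota(x-\tilde y)\rangle-\big[f_{\tilde y}+\langle g,\iota(u-\tilde y)\rangle-f_u\big]_+-c\|\iota(v-u)\|^2 .$$
All we need from this formula is that
$$m(x)=f_u-\alpha+\langle g,\iota(x-u)\rangle\quad\text{with}\quad\alpha\ge c\|\iota(v-u)\|^2. \tag{2.1}$$
A *model* is the maximum of finitely many planes, each a convex combination of downshifted tangents.

**Algorithm 1** ([7]). Choose $u_1\in\mathcal F$. In outer iteration $j$, put $u=u_j$ and choose $g_0\in G(\iota u)$. Choose a symmetric $Q\in\mathcal L(Z,Z^*)$ with $\|Q\|\le\bar q$ and $\tau_1\in(0,T]$ such that $Q+\tau_1E$ is positive semidefinite. Let $\phi_1=m_0:=f_u+\langle g_0,\iota(\cdot-u)\rangle$. For $k=1,2,\dots$ do the following.

1. Put $\Phi_k=\phi_k+w$. The inner iterate $y_k$ is the minimizer over $\mathcal F$ of
$$\Psi_k(x)=\Phi_k(x)+\tfrac12\langle(Q+\tau_kE)\iota(x-u),\iota(x-u)\rangle .$$
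2. Choose a trial iterate $\tilde y_k\in\mathcal F$ with $\|\tilde y_k-y_k\|\le R$ and
$$\|\iota(\tilde y_k-y_k)\|\le\min\{M\|\iota(y_k-u)\|,a_k\},\qquad \Phi_k(u)-\Phi_k(\tilde y_k)\ge\theta\big(\Phi_k(u)-\Phi_k(y_k)\big). \tag{2.2}$$
If $\tilde y_k=u$, stop.
3. If $\rho_k:=\dfrac{J_u-J_{\tilde y_k}}{J_u-\Phi_k(\tilde y_k)}\ge\gamma$, set $u_{j+1}=\tilde y_k$, $f_{u_{j+1}}=f_{\tilde y_k}$, and begin outer iteration $j+1$.
4. Otherwise choose a model $\phi_{k+1}\ge\max\{m_0,m_k^*\}$, with the aggregate plane $m_k^*$ defined below.
5. If $\tilde\rho_k:=\dfrac{J_u-\Phi_{k+1}(\tilde y_k)}{J_u-\Phi_k(\tilde y_k)}\ge\tilde\gamma$, set $\tau_{k+1}=2\tau_k$. Otherwise set $\tau_{k+1}=\tau_k$.

In [7], $Q+\tau_1E$ is uniformly positive definite, which is a special case. We add the index $j$ when needed and drop $k$ when it is clear. To each iteration we attach
$$d=\iota(u-y),\qquad z=(Q+\tau E)d,\qquad e=\iota^*z,\qquad \delta=J_u-\Phi_k(y).$$
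Optimality of $y$ provides a convex combination $m^*=m_k^*$ of the planes of $\phi_k$ active at $y$, with slope $\iota^*g^*$, such that
$$e-\iota^*g^*\in w'(y)+N_{\mathcal F}(y). \tag{2.3}$$
This is the *aggregate plane*. It is a convex combination of planes (2.1), so
$$m^*(x)=f_u-\alpha^*+\langle g^*,\iota(x-u)\rangle,\qquad (g^*,\alpha^*)=\sum_\nu\lambda_\nu(g_\nu,\alpha_\nu).$$

An iteration is *bad* if $\tau$ is doubled, that is, if $\rho_k<\gamma$ and $\tilde\rho_k\ge\tilde\gamma$. For bad iterations set
$$\epsilon_{j,k}=\frac{J_{\tilde y_k}-\Phi_{k+1}(\tilde y_k)}{\|\iota(\tilde y_k-u_j)\|},\qquad\text{and let}\qquad \kappa=\frac{M+1}{\theta(\tilde\gamma-\gamma)} .$$

### 2.2. Basic estimates

By (2.1) and $\phi_k\ge m_0$ we have $\Phi_k(u)=J_u$. Strong convexity of $w$, (2.3) and $m^*(y)=\phi_k(y)$ give
$$m^*(x)+w(x)\ge\Phi_k(y)+\langle e,x-y\rangle+\tfrac\mu2\|x-y\|^2\qquad(x\in\mathcal F). \tag{2.4}$$
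Taking $x=u$ and recalling (2.2), we obtain
$$\theta^{-1}\big(J_u-\Phi_k(\tilde y)\big)\ \ge\ \delta\ \ge\ \langle z,d\rangle+\tfrac\mu2\|u-y\|^2,\qquad \langle z,d\rangle\ge0. \tag{2.5}$$
If $\tilde y=u$, this forces $y=u$. If $\tilde y\ne u$, then $y\neq u$ by (2.2), so the denominators in steps 3 and 5 are positive. An accepted step satisfies
$$J_{u_{j+1}}\le J_{u_j}-\gamma\theta\delta. \tag{2.6}$$

For the rest of Section 2, Assumption 2.1 holds and $\mathcal F_1:=\{x\in\mathcal F:J(x)\le J(u_1)+2\Delta\}$ is bounded.

**Lemma 2.3.** *The quantities $u,y,\tilde y,\delta$ and all subgradients in the bundle are bounded uniformly in $j$ and $k$.*

*Proof.* By (2.6), all $u_j$ lie in $\mathcal F_1$. Hence $u$, $g_0$ and $w'(u)$ are bounded. From (2.5), $\phi_k\ge m_0$ and convexity of $w$,
$$\tfrac\mu2\|u-y\|^2\le\delta\le\langle\iota^*g_0+w'(u),u-y\rangle\le C\|u-y\| .$$
Thus $y$ and $\delta$ are bounded. So are the points $\tilde y$ and $v$, and therefore the sets $G(\iota v)$. ∎

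### 2.3. Passage to the limit

**Lemma 2.4.** *Suppose that $u\rightharpoonup\bar u$, $d\to0$ and $e\to\bar e$ in $U^*$ along a sequence of iterations, with repetitions allowed. Then*
$$\bar e\in w'(\bar u)+N_{\mathcal F}(\bar u)+\iota^*G(\iota\bar u).$$

*Proof.* Since $u-y$ is bounded and $\iota$ is injective, $d\to0$ implies $y\rightharpoonup\bar u$. Pass to a subsequence with $g^*\rightharpoonup\bar g$. By compactness, $\iota u\to\iota\bar u$ and $\iota^*g^*\to\iota^*\bar g$. The map $w'+N_{\mathcal F}$ is the subdifferential of a lower semicontinuous convex function, so its graph is sequentially weak–strong closed. Hence (2.3) gives $\bar e-\iota^*\bar g\in w'(\bar u)+N_{\mathcal F}(\bar u)$.

It remains to show $\bar g\in G(\iota\bar u)$. The inequality $m^*(y)=\phi_k(y)\ge m_0(y)$ says that
$$0\le\alpha^*\le\langle g_0-g^*,d\rangle\to0 .$$
Fix $h\in Z$ and $s>\sup\{\langle g,h\rangle:g\in G(\iota\bar u)\}$. There is $r>0$ such that $\langle g,h\rangle\le s$ whenever $g\in G(\zeta)$ and $\|\zeta-\iota\bar u\|<2r$. Otherwise weak compactness and Assumption 2.1 would give some $g\in G(\iota\bar u)$ with $\langle g,h\rangle\ge s$.

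Once $\|\iota u-\iota\bar u\|<r$, every plane (2.1) satisfies
$$\langle g,h\rangle\le s+C\alpha,$$
with $C$ independent of the plane and of the iteration. Indeed, if $\|\iota(v-u)\|<r$, then $\langle g,h\rangle\le s$. In the other case $\alpha\ge cr^2$, and $g$ is bounded by Lemma 2.3.

Averaging gives $\langle g^*,h\rangle\le s+C\alpha^*$, hence $\langle\bar g,h\rangle\le s$. Since $G(\iota\bar u)$ is closed and convex, the separation theorem yields $\bar g\in G(\iota\bar u)$. ∎

**Lemma 2.5.** *Suppose that $u\rightharpoonup\bar u$ and $\tau\to\infty$ along a sequence of bad iterations. Then $\tilde y\rightharpoonup\bar u$. If $\epsilon:=\kappa\liminf\epsilon_{j,k}$ is finite, then $\bar u$ is $\epsilon$-stationary.*

*Proof.* By (2.5), $(\tau-\bar q)\|d\|^2\le\delta$, and $\delta$ is bounded. Hence $d\to0$. By (2.2), $\|\iota(\tilde y-u)\|\le(M+1)\|d\|$, so the bounded sequence $\tilde y$ converges weakly to $\bar u$. In a bad iteration,
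$$\epsilon_{j,k}\|\iota(\tilde y-u)\|=(\tilde\rho_k-\rho_k)\big(J_u-\Phi_k(\tilde y)\big)\ge(\tilde\gamma-\gamma)\theta\delta>0 .$$
Therefore $(\tau-\bar q)\|d\|^2\le\delta\le\kappa\epsilon_{j,k}\|d\|$, and
$$\|z\|\le(\tau+\bar q)\|d\|\le\kappa\epsilon_{j,k}+2\bar q\|d\| .$$
If $\epsilon<\infty$, a subsequence satisfies $z\rightharpoonup\bar z$ with $\|\bar z\|\le\epsilon$. Apply Lemma 2.4 with $\bar e=\iota^*\bar z$. ∎

### 2.4. Global convergence

**Theorem 2.6** ([7, Thm. 2.6]). *Let Assumption 2.1 hold and let $\mathcal F_1$ be bounded.*

*Suppose first that Algorithm 1 has a last serious iterate $u=u_j$.*

1. *If $(\tau_k)$ is bounded, then $u$ is stationary.*
2. *If $(\tau_k)$ is unbounded, there are bad iterations $(j,k_i)$ with $\tau_{j,k_i}\to\infty$ and $\tilde y_{j,k_i}\rightharpoonup u$. Moreover, $u$ is $\epsilon$-stationary for $\epsilon=\kappa\liminf_i\epsilon_{j,k_i}$, if this number is finite.*

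*Suppose next that there are infinitely many serious iterates and that $u_{j_i}\rightharpoonup\bar u$ along a subsequence. Let $k(i)$ be the last inner iteration of outer iteration $j_i$.*

3. *If $\liminf_i\|e_{j_i,k(i)}\|=0$, then $\bar u$ is stationary.*
4. *If $\liminf_i\|e_{j_i,k(i)}\|>0$, then for all large $i$ outer iteration $j_i$ has a last bad iteration $k_i$. Moreover, $\bar u$ is $\epsilon$-stationary for $\epsilon=\kappa\liminf_i\epsilon_{j_i,k_i}$, if this number is finite.*

*Proof.* 1. If the algorithm stops, then $y=u$, and Lemma 2.4 applies to the constant sequence with $\bar e=0$.

Otherwise, for large $k$, the parameter $\tau_k$ is constant and $\tilde\rho_k<\tilde\gamma$. The proximal term in $\Psi_k$ is then a fixed convex function, with derivative $-e_k$ at $y_k$. Adding its tangent inequality to (2.4) and using $\phi_{k+1}\ge m_k^*$, we find
$$J_u=\Psi_{k+1}(u)\ge\Psi_{k+1}(y_{k+1})\ge\Psi_k(y_k)+\tfrac\mu2\|y_{k+1}-y_k\|^2 .$$
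So $\Psi_k(y_k)$ converges and $y_{k+1}-y_k\to0$. The function $\Psi_k-\phi_k$ is independent of $k$ and Lipschitz on bounded sets. Hence $\phi_{k+1}(y_{k+1})-\phi_k(y_k)\to0$.

By Lemma 2.3, $|\phi_k(x)-\phi_k(x')|\le C\|\iota(x-x')\|$ uniformly in $k$. Since $\|\iota(\tilde y_k-y_k)\|\le a_k$, we may replace both $y_k$ and $y_{k+1}$ by $\tilde y_k$ in the last limit. Thus
$$(1-\tilde\gamma)\theta\delta_k\le(1-\tilde\rho_k)\big(J_u-\Phi_k(\tilde y_k)\big)=\phi_{k+1}(\tilde y_k)-\phi_k(\tilde y_k)\to0 .$$
By (2.5), $d_k\to0$, and hence $e_k\to0$. Lemma 2.4 applies.

2. The parameter $\tau$ is doubled infinitely often. Apply Lemma 2.5 to the iterations in which this happens.

3. The numbers $J_{u_j}$ are bounded below because $\mathcal F_1$ is bounded. By (2.6) and (2.5), $\delta\to0$ and $d\to0$ along the accepted iterations. Apply Lemma 2.4 to a subsequence with $e_{j_i,k(i)}\to0$.

4. Again $d_{j_i,k(i)}\to0$. Since $\|e\|\le\|\iota\|(\tau+\bar q)\|d\|$, we must have $\tau_{j_i,k(i)}\to\infty$. Each outer iteration starts with $\tau\le T$, so for large $i$ there is a last bad iteration $k_i$. It satisfies $\tau_{j_i,k_i}=\frac12\tau_{j_i,k(i)}\to\infty$. Apply Lemma 2.5. ∎

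**Remark 2.7.** Finiteness of $\epsilon$ is implicit in [7], and it is not automatic. Let $\mathcal F=U$ be infinite-dimensional, $p=0$, $G\equiv\{0\}$ and $w=\frac12\|\cdot\|^2$. Choose $u_1$ with $w(u_1)<2\Delta$ and $w'(u_1)\notin\iota^*Z^*$. Let $f_{u_1}=-\Delta$ and $f_x=\Delta$ elsewhere. Then no step is accepted, and $u_1$ is not $\epsilon$-stationary for any $\epsilon$.

## 3. One-sided derivatives for the obstacle problem

Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $Y=H_0^1(\Omega)$. Functions are identified with their quasi-continuous representatives, and pointwise relations hold quasi-everywhere (q.e.); see [2, Sect. 6.4]. We use that the lattice operations are continuous on $H^1(\Omega)$. For $h\in Y^*$, the relation $h\ge0$ means that $\langle h,v\rangle\ge0$ for all $v\ge0$.

Let $\psi$ be quasi upper-semicontinuous with $K_\psi\ne\emptyset$. Let $L\in\mathcal L(Y,Y^*)$ be coercive with constant $C_L$ and T-monotone, that is, $\langle Lv,v_+\rangle>0$ whenever $v_+\ne0$. By the Lions–Stampacchia theorem [10, Ch. II], problem (VI) with $b\in Y^*$ in place of $F(u)$ has a unique solution $S(b)$, and $S$ is Lipschitz with constant $1/C_L$.

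### 3.1. Variations on the inactive set

Fix $b$ and $y=S(b)$. Define the subspaces
$$W=\{v\in Y:v=0\text{ q.e. on }\{y=\psi\}\},\qquad W_0=\{v\in Y:|v|\le C(y-\psi)\text{ for some }C>0\}.$$
The space $W$ is closed. It is the space $H^1_0(I)$ of [7], where $I=\{y>\psi\}$ is the inactive set. For $v\in W_0$ we have $y\pm tv\in K_\psi$ for small $t$, so $Ly-b$ vanishes on $W_0$.

The next lemma is a form of Mignot's description of the tangent cone [13].

**Lemma 3.1.** *$W_0$ is dense in $W$.*

*Proof.* It suffices to approximate $v\in W$ with $v\ge0$. If $\varphi_i\in C_c^\infty(\Omega)$ tend to $v$, then so do the functions $\min\{v,(\varphi_i)_+\}\in W$. We may therefore assume that $v\le N$ and that $v$ has compact support in $\Omega$.

Given $\varepsilon>0$, choose an open set $O$ of capacity less than $\varepsilon$ such that, on $\Omega\setminus O$, the function $v$ is continuous, $y-\psi$ is lower semicontinuous, and $y-\psi>0$ wherever $v>0$. Choose $0\le\omega\in Y$ with $\omega\ge1$ on $O$ and $\|\omega\|^2<\varepsilon$.

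The set $\{v\ge\varepsilon\}\setminus O$ is compact, so $y-\psi$ has a positive lower bound on it. The bounded function $(v-\varepsilon-N\omega)_+\in Y$ vanishes q.e. outside this set. It therefore lies in $W_0$, and it tends to $v$ as $\varepsilon\to0$. ∎

### 3.2. The derivative from below

The Lax–Milgram lemma defines $\Sigma\in\mathcal L(Y^*,Y)$ by
$$\Sigma h\in W,\qquad\langle L\Sigma h-h,v\rangle=0\quad\text{for all }v\in W. \tag{3.1}$$
The following proposition could be deduced from [13]. We prove it directly, by the standard comparison argument [17] and the argument of Céa's lemma.

**Proposition 3.2.** *If $h\in Y^*$ and $h\ge0$, then $S(b-th)\le S(b)$ for $t>0$, and $S(b-th)=S(b)-t\Sigma h+o(t)$ in $Y$ as $t\downarrow0$.*

*Proof.* Let $y_t=S(b-th)$ and $r=(y_t-y)_+$. Test the inequality for $y$ with $y+r$ and the inequality for $y_t$ with $y_t-r$. Their sum gives $\langle L(y_t-y),r\rangle\le-t\langle h,r\rangle\le0$, so $r=0$. Thus $\psi\le y_t\le y$, and $\eta_t:=(y-y_t)/t$ lies in $W_0$.

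Fix $v\in W_0$ and put $\eta=\Sigma h$. For small $t$ we may test the inequality for $y_t$ with $y-tv$. Since $Ly-b$ vanishes on $W_0$, division by $t^2$ leaves
$$0\le\langle h-L\eta_t,\eta_t-v\rangle=\langle L(\eta-\eta_t),\eta_t-v\rangle .$$
Hence $C_L\|\eta-\eta_t\|^2\le\langle L(\eta-\eta_t),\eta-v\rangle$, and
$$\limsup_{t\downarrow0}\|\eta-\eta_t\|\le C_L^{-1}\|L\|\,\|\eta-v\| .$$
By Lemma 3.1, the right-hand side can be made arbitrarily small. ∎

Now let $U$ be a Banach space ordered by a convex cone $U_+$, and let $F:U\to Y^*$ be continuously differentiable and increasing. Take $b=F(u)$. For $k\in U_+$ we have $F'(u)k\ge0$. Since $S$ is Lipschitz, Proposition 3.2 gives
$$S(F(u-tk))=S(F(u))-t\,\Sigma F'(u)k+o(t)\qquad(k\in U_+,\ t\downarrow0). \tag{3.2}$$

### 3.3. A Bouligand generalized derivative

This subsection is not needed for Section 4. It recovers the theorem of [16] quoted as [7, Thm. 5.7]. As in [16], we use here that a locally Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable on a dense set [1, Thm. 6.42].

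**Corollary 3.3.** *Let $U$ be separable. Suppose that a Banach space $V$ is continuously and densely embedded in $U$, and that $V\cap U_+$ has an interior point in $V$. Then there are points $u_i\to u$ at which $S\circ F$ is Gâteaux differentiable and $(S\circ F)'(u_i)\to\Sigma F'(u)$ in the strong operator topology.*

*Proof.* We may assume that $V$ is separable, by passing to the closed span of an interior point and a countable set dense in $U$. Choose $v_i\to0$ in the interior of $V\cap U_+$ at which $V\ni v\mapsto S(F(u-v))$ is Gâteaux differentiable. By density and the local Lipschitz property, $S\circ F$ is Gâteaux differentiable at $u_i=u-v_i$.

Let $y_i,W_i,\Sigma_i$ belong to $u_i$. By (3.2), the derivative at $u_i$ equals $\Sigma_iF'(u_i)$ on $U_+$. As $U_+-U_+\supset V$ is dense, the two operators coincide.

Since $y_i\le y$, we have $W_i\subset W$. If $v\in Y$ and $0\le v\le C(y-\psi)$, then $(v-C(y-y_i))_+$ lies in $W_i$ and tends to $v$. By Lemma 3.1, $\operatorname{dist}(v,W_i)\to0$ for all $v\in W$. Céa's lemma gives $\Sigma_ih\to\Sigma h$ for every $h\in Y^*$. Finally, $\|\Sigma_i\|\le1/C_L$ and $F'(u_i)\to F'(u)$. ∎

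## 4. Subgradients for the stochastic problem

### 4.1. Setting

Let $(\Xi,\mathcal A,P)$ be a finite measure space. For almost every $\xi$, let $L_\xi,\psi_\xi,F_\xi$ be as in Section 3, with solution operator $S_\xi$, and let $J_\xi:Y\times U\to\mathbb R$ be continuously differentiable. Set
$$\hat J_\xi(u)=J_\xi\big(S_\xi(F_\xi(u)),u\big),\qquad\hat J(u)=\int_\Xi\hat J_\xi(u)\,dP(\xi).$$
Fix $u\in U$.

**Assumption 4.1.**

1. The subspace $U_+-U_+$ is dense in $U$.
2. There are a neighborhood $\mathcal N$ of $u$ and $\ell\in L^1(P)$ such that $\xi\mapsto\hat J_\xi(u')$ is integrable for every $u'\in\mathcal N$, and $\hat J_\xi$ is Lipschitz on $\mathcal N$ with constant $\ell(\xi)$ for almost every $\xi$.

Let $y_\xi=S_\xi(F_\xi(u))$, with associated space $W_\xi$ and operator $\Sigma_\xi$ from (3.1). The adjoint state $q_\xi\in W_\xi$ solves
$$\langle L_\xi v,q_\xi\rangle=\langle\partial_yJ_\xi(y_\xi,u),v\rangle\quad\text{for all }v\in W_\xi ,$$
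and we put
$$g_\xi=F_\xi'(u)^*q_\xi+\partial_uJ_\xi(y_\xi,u)\in U^* .$$

### 4.2. The subgradient formula

Let $\varphi$ be Lipschitz near $u$ with constant $\ell$. Its Clarke subdifferential $\partial_C\varphi(u)$ consists of all $g\in U^*$ with
$$\langle g,h\rangle\le\varphi^\circ(u;h):=\limsup_{u'\to u,\ t\downarrow0}\frac{\varphi(u'+th)-\varphi(u')}t\qquad\text{for all }h\in U .$$
The function $\varphi^\circ(u;\cdot)$ is continuous, and every such $g$ satisfies $\|g\|\le\ell$ [3, Sect. 2.1].

**Lemma 4.2.** *Let $U_+-U_+$ be dense, let $\varphi$ be Lipschitz near $u$, and let $g\in U^*$. If*
$$\varphi(u-tk)=\varphi(u)-t\langle g,k\rangle+o(t)\qquad(t\downarrow0) \tag{4.1}$$
*for every $k\in U_+$, then $g\in\partial_C\varphi(u)$.*

*Proof.* For $h=k_1-k_2$ with $k_1,k_2\in U_+$, the choice $u'=u-tk_1$ gives
$$\varphi^\circ(u;h)\ge\lim_{t\downarrow0}\frac{\varphi(u-tk_2)-\varphi(u-tk_1)}t=\langle g,h\rangle .$$
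Such $h$ are dense, and both sides are continuous in $h$. ∎

**Theorem 4.3** (cf. [7, Thm. 7.11]). *Under Assumption 4.1, the formula $\langle g,h\rangle=\int_\Xi\langle g_\xi,h\rangle\,dP(\xi)$ defines an element $g\in\partial_C\hat J(u)$.*

*Proof.* For $h\in Y^*$, the adjoint equation and (3.1) give
$$\langle\partial_yJ_\xi(y_\xi,u),\Sigma_\xi h\rangle=\langle L_\xi\Sigma_\xi h,q_\xi\rangle=\langle h,q_\xi\rangle .$$
By (3.2) and the chain rule, the pair $(\hat J_\xi,g_\xi)$ therefore satisfies (4.1). Lemma 4.2 yields $g_\xi\in\partial_C\hat J_\xi(u)$, so $\|g_\xi\|\le\ell(\xi)$.

For $h\in U_+$, the function $\xi\mapsto\langle g_\xi,h\rangle$ is a limit of measurable difference quotients. By linearity and density it is measurable for every $h\in U$. Thus $g\in U^*$ is well defined.

The function $\hat J$ is Lipschitz on $\mathcal N$. By dominated convergence, with majorant $\ell(\xi)\|k\|$, the pair $(\hat J,g)$ also satisfies (4.1). Apply Lemma 4.2 again. ∎

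**Remark 4.4.**

1. In [7], $U$ contains a densely embedded ordered space $V$ whose positive cone has an interior point $v_0$. This implies Assumption 4.1.1, since $v=(v+sv_0)-sv_0$ and $v+sv_0\ge0$ for large $s$. The proof in [7] uses Assumption 4.1.2 with constant $\ell$.
2. Unlike [7], we need no linear structure on $\Xi$, no dominating Gaussian measure and no continuity of the data in $\xi$. The obstacle may depend on $\xi$.
3. If $U^*$ is separable, then $g=\int_\Xi g_\xi\,dP(\xi)$ is a Bochner integral by Pettis' theorem. If $\Xi$ is a single point, Assumption 4.1.2 is automatic and we recover [7, Thm. 5.8].

**Example 4.5.** The bound $\ell$ cannot be omitted, even if $\hat J$ is smooth near $u$. Let $\Xi=U=\mathbb R$, and let $P$ be the standard Gaussian measure, with distribution function $t(\xi)$. Take $\Omega=(0,1)$, $Ly=-y''$, $\psi=-1$ and $J_\xi(y,u)=12\int_0^1y\,dx$.

Let $\chi$ be smooth, odd and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Let $F_\xi(u)$ be the constant function $\chi(u/t(\xi))$. Then $F$ is bounded, smooth in $(\xi,u)$ and increasing in $u$, and all hypotheses listed in [7, Sect. 7.3] hold.

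The obstacle is never touched, and $\hat J_\xi(u)=\chi(u/t(\xi))$. At $u=0$ we thus have $g_\xi=0$ for all $\xi$. But $t(\xi)$ is uniformly distributed on $(0,1)$, so for $|u|<1$,
$$\hat J(u)=\int_0^1\chi(u/t)\,dt=c_0u,\qquad c_0=\int_0^1\chi(1/s)\,ds\ge\tfrac12 .$$
Hence $\partial_C\hat J(0)=\{c_0\}$ does not contain $\int_\Xi g_\xi\,dP=0$.

## References

[1] Y. Benyamini, J. Lindenstrauss, *Geometric nonlinear functional analysis.* AMS, 2000.

[2] J.F. Bonnans, A. Shapiro, *Perturbation analysis of optimization problems.* Springer, 2000.

[3] F.H. Clarke, *Optimization and nonsmooth analysis.* SIAM, 1990.

[4] R. Correa, C. Lemaréchal, *Convergence of some algorithms for convex minimization.* Math. Program. **62** (1993), 261–275.

[5] M.N. Dao, J. Gwinner, D. Noll, N. Ovcharova, *Nonconvex bundle method with application to a delamination problem.* arXiv:1401.6807.

[6] L. Hertlein, *Inexact bundle methods in Hilbert space with applications to optimal control problems governed by variational inequalities.* Dissertation, TU München, 2022.

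[7] L. Hertlein, A.-T. Rauls, M. Ulbrich, S. Ulbrich, *An inexact bundle method and subgradient computations for optimal control of deterministic and stochastic obstacle problems.* Preprint, DFG Priority Programme SPP 1962.

[8] L. Hertlein, M. Ulbrich, *An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space.* SIAM J. Control Optim. **57** (2019), 3137–3165.

[9] K.A. Khan, Y. Yuan, *Constructing a subgradient from directional derivatives for functions of two variables.* J. Nonsmooth Anal. Optim. **1** (2020), 6061.

[10] D. Kinderlehrer, G. Stampacchia, *An introduction to variational inequalities and their applications.* SIAM, 2000.

[11] K.C. Kiwiel, *Methods of descent for nondifferentiable optimization.* Springer, 1985.

[12] P. Michel, J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes.* C. R. Acad. Sci. Paris Sér. I **298** (1984), 269–272.

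[13] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques.* J. Funct. Anal. **22** (1976), 130–185.

[14] D. Noll, *Cutting plane oracles to minimize non-smooth non-convex functions.* Set-Valued Var. Anal. **18** (2010), 531–568.

[15] D. Noll, *Bundle method for non-convex minimization with inexact subgradients and function values.* In: Computational and analytical mathematics, Springer (2013), 555–592.

[16] A.-T. Rauls, S. Ulbrich, *Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem.* SIAM J. Control Optim. **57** (2019), 3223–3248.

[17] J.-F. Rodrigues, *Obstacle problems in mathematical physics.* Elsevier, 1987.
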